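\documentclass{article}
\usepackage{fullpage}
\usepackage[title]{appendix}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}_+}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\title{Exact Conditions for the Maximum von Neumann Entropy Principle:\\ Minimax Theory and Applications to Kernel Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum von Neumann entropy (VNE) principle selects, from a convex set of density matrices, the one whose spectrum has the largest entropy. Wu and Farnia justified it by a minimax theorem that assumes finite dimension, compact strategy sets, and a continuous loss that is convex in the action. In this paper, we replace these assumptions by conditions that are necessary and sufficient. For compact action sets, the minimax equality holds on every convex ambiguity set if and only if a condition on pairs of tied Bayes actions holds. Without compactness, on any separable Hilbert space, a nonnegative function of density operators is the entropy of a game with this property if and only if it is concave and continuous along countable mixtures. We deduce the minimax equality for all smooth, strictly concave trace entropies on all convex sets, and we determine exactly which of these entropies always admit a saddle point. Among the R\'enyi entropies of order $\alpha\in(0,\infty)$, VNE is the only one for which a compact convex set of bounded entropy can fail to have a saddle point. We then apply the results to kernel mixture selection and kernel completion.
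\end{abstract}

\section{Introduction}
The uncertainty of a density operator $\rho$, that is, a positive semidefinite operator of unit trace, is usually measured by its \emph{von Neumann entropy (VNE)}
\begin{equation}
S(\rho)\;=\;-\Tr(\rho\log\rho).
\end{equation}
Normalized kernel matrices and kernel covariance operators are density operators, so VNE and its R\'enyi variants also serve as diversity scores in machine learning \cite{Bach,Vendi}. When $\rho$ is known only to lie in a convex set $\Gamma$, the maximum entropy principle \cite{Jaynes} recommends the element of $\Gamma$ with the largest entropy.

The decision-theoretic argument for this choice is due to Tops{\o}e \cite{Topsoe} and to Gr\"unwald and Dawid \cite{GD}. One writes the entropy as a Bayes risk $H(\rho)=\inf_q L(\rho,q)$ and proves
\begin{equation}
\inf_{q}\ \sup_{\rho\in\Gamma}L(\rho,q)\;=\;\sup_{\rho\in\Gamma}H(\rho).
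\label{eq:intro}
\end{equation}
Wu and Farnia \cite{WF} carried the argument over to density matrices. Their main theorem gives \eqref{eq:intro} and a saddle point when both players have compact convex strategy sets in finite dimension and the loss is continuous, affine in $\rho$, and convex in $q$. Kernel methods violate these assumptions in several ways. The log loss is infinite at singular matrices, so \cite{WF} imposes a floor $\rho\succeq\varepsilon I$. The covariance operator of a Gaussian kernel acts on an infinite-dimensional space. The Bregman loss of a R\'enyi entropy of order outside $[1,2]$ is not convex in the action. What, then, does the principle actually require?

In this paper, we give three necessary and sufficient conditions. The first concerns the loss. For compact action sets and lower semicontinuous losses, \eqref{eq:intro} holds for all convex $\Gamma$ exactly when every random choice between two tied Bayes actions can be replaced, in a weak sense, by a single action (Theorem~\ref{thm:ties}). The main theorem of \cite{WF} is a special case. The second concerns the entropy and assumes no compactness. A function of density operators is the Bayes risk of a game satisfying \eqref{eq:intro} for all convex $\Gamma$ exactly when it is concave and continuous along countable mixtures (Theorem~\ref{thm:normal}).

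The third condition concerns saddle points. For trace entropies $\Tr g(\rho)$, we show that \eqref{eq:intro} always holds with the Bregman loss (Theorem~\ref{thm:trace}). In infinite dimension, every closed convex set of bounded entropy has a saddle point exactly when
\begin{equation}
\limsup_{t\downarrow0}\frac{t\,g'(t)}{g(t)}\;<\;1,
\end{equation}
and there is a similar criterion for compact sets (Theorem~\ref{thm:saddle}).

Finally, we return to the two applications proposed in \cite{WF}, kernel mixture selection and kernel completion. We justify both without a spectral floor, and for population operators as well as matrices. The paper is theoretical and reports no experiments.

\section{Related Work}
Fan's minimax theorem \cite{Fan} weakens convexity in the action to \emph{convexlikeness}: every mixture of two actions is dominated by one action. The survey \cite{Simons} describes many further conditions. Gr\"unwald and Dawid \cite{GD} give sufficient conditions for \eqref{eq:intro} on general sample spaces. Closest to Theorem~\ref{thm:ties} is the theorem of Ricceri (see \cite{Ricceri}), which drops convexity in the action when every state has a unique Bayes action. For losses affine in the state and compact action sets, our condition is implied both by Fan's and by Ricceri's, and it is also necessary. Our proof uses the envelope argument of Danskin \cite{Danskin}.

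For Shannon entropy on countable alphabets, Tops{\o}e \cite{Topsoe} proved \eqref{eq:intro} for all convex sets. Harremo\"es and Tops{\o}e \cite{HT} showed that entropy can be lost in the limit of a maximizing sequence. Shirokov \cite{Shirokov} proved convergence of maximizing sequences for VNE in infinite dimension and found compact convex sets without a maximizer. The VNE cases of Theorems~\ref{thm:trace} and~\ref{thm:saddle} are thus essentially known, and our contribution is the general theorem and the exact criterion. In the commutative setting, Csisz\'ar and Mat\'u\v{s} \cite{CM} treat general integrands under finitely many moment constraints, and Kumar and Sundaresan \cite{KS} prove existence of R\'enyi-type projections onto convex sets closed in $L^\alpha$. Our criterion is the analogue at zero of the asymptotic elasticity condition of Kramkov and Schachermayer \cite{KSch} in utility maximization. Recent work on density matrices studies proper scoring rules \cite{Frongillo,AlMasri}, stability in finite dimension \cite{Tian}, and a min-max form of VNE regularization that again uses a spectral floor \cite{FGG}.

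Theorem~\ref{thm:normal} is a sandwich theorem. Its closest predecessor is Keimel's sandwich theorem for semitopological cones \cite{Keimel}, from which the existence part can be derived when the entropy is lower semicontinuous. We show that a strictly weaker order condition already produces a self-adjoint loss operator, and that this condition is necessary. The construction uses Simon's regular part of a quadratic form \cite{Simon}.

\section{Preliminaries}
\subsection{Density Operators and Loss Operators}
Let $\cH$ be a separable real or complex Hilbert space, of finite or infinite dimension. We write $\cT$ for the cone of positive trace-class operators and set
\begin{equation}
\cD:=\{\rho\in\cT:\Tr\rho=1\},\qquad \cD_{\le}:=\{\sigma\in\cT:\Tr\sigma\le1\}.
\end{equation}
Topological terms refer to the trace norm $\|\cdot\|_1$, while $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The operator $v\otimes v$ maps $z$ to $\langle v,z\rangle v$. The probability simplex in $\R^m$ is $\Delta_m$, and $0\cdot\infty=0$.

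A \emph{loss operator} $A$ is a positive self-adjoint operator, possibly unbounded, on a closed subspace $\cH_A\subseteq\cH$, regarded as $+\infty$ on $\cH_A^\perp$. Using the bounded truncations $A_n:=\min(A,n)$, we put
\begin{equation}
\Tr(\rho A):=\sup_n\Tr(\rho A_n),\qquad a(v):=\sup_n\langle v,A_nv\rangle .
\end{equation}
The map $\rho\mapsto\Tr(\rho A)$ is affine and lower semicontinuous, and $\Tr(\rho A)=\sum_ia(v_i)$ whenever $\rho=\sum_iv_i\otimes v_i$. See \cite{HUW} for background.

We use the representation theorem for closed forms \cite[Ch.~VI, \S2]{Kato}. It states that if a nonnegative quadratic form $a$ is defined on a subspace of $\cH$ that is complete in the norm $(\|v\|^2+a(v))^{1/2}$, then $a$, extended by $+\infty$, is the form of a loss operator.

\subsection{Trace Entropies and Bregman Losses}
\label{subsec:trace}
A \emph{generator} is a continuous, strictly concave function $g:[0,1]\to\R$ that is continuously differentiable on $(0,1]$, with $g(0)=0$ and $g'(1)\ge0$. The last condition is only a normalization, since adding $ct$ to $g(t)$ adds $c$ to both quantities in \eqref{eq:Lg} below. Let $g'(0):=\lim_{t\downarrow0}g'(t)\in(0,\infty]$ and $\psi(t):=g(t)-tg'(t)$. Then $\psi$ is continuous, $\psi(0)=0$, and $0<\psi\le g$ on $(0,1]$. For $\rho\in\cD$ and $\sigma\in\cD_\le$, define
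\begin{equation}
H_g(\rho):=\Tr g(\rho),\qquad L_g(\rho,\sigma):=\Tr\bigl(\rho\,g'(\sigma)\bigr)+\Tr\psi(\sigma),
\label{eq:Lg}
\end{equation}
with values in $[0,\infty]$. On positive definite density matrices these are the trace entropy and the $f$-loss of \cite{WF}, with $f=-g$.

The main examples are
\begin{equation}
g_\alpha(t):=\frac{t^\alpha-\alpha t}{1-\alpha}\quad(\alpha>0,\ \alpha\ne1),\qquad g_1(t):=t-t\log t .
\end{equation}
The entropy $H_{g_\alpha}$ is a strictly increasing function of the R\'enyi entropy $S_\alpha(\rho)=\frac1{1-\alpha}\log\Tr\rho^\alpha$. For $\alpha=1$ and $\sigma\in\cD$, we have $H_{g_1}=1+S$ and $L_{g_1}(\rho,\sigma)=1-\Tr(\rho\log\sigma)$.

\subsection{Kernel-Induced Density Operators}
Let $\mathcal X$ be a compact metric space and $k$ a continuous positive semidefinite kernel with $k(x,x)=1$ and feature map $\phi$. A distribution $P$ on $\mathcal X$ determines two density operators,
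\begin{equation}
C_P:=\int\phi(x)\otimes\phi(x)\,dP(x),\qquad (T_kh)(x):=\int k(x,y)h(y)\,dP(y).
\end{equation}
The first acts on the reproducing kernel Hilbert space and the second on $L^2(P)$. If $P$ is uniform on $n$ points with kernel matrix $K$, then $T_k$ is the matrix $K/n$.

\section{Exact Conditions for the Maximum Entropy Principle}

\subsection{Game-Theoretic Setup}
Let $\cS$ be a convex subset of a real vector space and $\cQ$ a nonempty set of actions. A \emph{game} is a loss $L:\cS\times\cQ\to(-\infty,\infty]$ that is affine in its first argument. Its \emph{generalized entropy} is $H(\rho):=\inf_qL(\rho,q)$, and an action attaining this infimum is \emph{Bayes} at $\rho$. An \emph{ambiguity set} is any nonempty convex set $\Gamma\subseteq\cS$. We write
\begin{equation}
M_\Gamma:=\sup_{\rho\in\Gamma}H(\rho)\;\le\;V_\Gamma:=\inf_{q\in\cQ}\ \sup_{\rho\in\Gamma}L(\rho,q).
\end{equation}
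An action $q^\star$ is \emph{robust} for $\Gamma$ if $L(\rho,q^\star)\le M_\Gamma$ for all $\rho\in\Gamma$. In that case $V_\Gamma=M_\Gamma$ and the infimum is attained at $q^\star$.

A pair $(\rho^\star,q^\star)\in\Gamma\times\cQ$ is a \emph{saddle point} if $L(\rho,q^\star)\le L(\rho^\star,q^\star)\le L(\rho^\star,q)$ for all $\rho\in\Gamma$ and $q\in\cQ$. This is the same as $\sup_\Gamma L(\cdot,q^\star)\le H(\rho^\star)$. Hence
\begin{equation}
(\rho^\star,q^\star)\text{ is a saddle point}\iff H(\rho^\star)=M_\Gamma\text{ and }q^\star\text{ is robust for }\Gamma.
\label{eq:saddle}
\end{equation}

\subsection{Minimax Interpretation without Convexity in the Action}
We first identify what is needed in place of convexity.

\begin{definition}[Tie Condition]
A game satisfies the tie condition if, whenever $q_0,q_1$ are Bayes at a state $\rho_0$ with $H(\rho_0)<\infty$ and $t\in(0,1)$, there is an action $q$ such that for all $\rho\in\cS$,
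\begin{equation}
(1-t)L(\rho,q_0)+tL(\rho,q_1)\le H(\rho_0)\quad\Longrightarrow\quad L(\rho,q)\le H(\rho_0).
\label{eq:tie}
\end{equation}
\end{definition}

\begin{theorem}[Exact Linear-in-State Minimax Theorem]
\label{thm:ties}
Let $\cQ$ be a compact topological space, and let $L(\rho,\cdot)$ be lower semicontinuous for each $\rho\in\cS$. The following are equivalent:
\begin{enumerate}[leftmargin=*]
\item The game satisfies the tie condition.
\item $V_\Gamma=M_\Gamma$ whenever $\Gamma$ is the convex hull of finitely many states.
\item Every ambiguity set $\Gamma$ has a robust action, and so satisfies $V_\Gamma=M_\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ties}.
\end{proof}

If $L$ is convex in $q$, then $q=(1-t)q_0+tq_1$ satisfies \eqref{eq:tie}. If also $\Gamma$ is compact and $L$ is continuous, then $H$ is upper semicontinuous and attains $M_\Gamma$. With \eqref{eq:saddle}, this gives all three conclusions of \cite[Theorem~1]{WF}.

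The tie condition also holds for convexlike games and for games with unique Bayes actions, and it is strictly weaker than both. For example, take $\cS=[-1,1]$, $\cQ=\{-1,0,1\}$ and $L(\rho,q)=\rho q$. The only tie is at $\rho_0=0$, where $q=\operatorname{sign}((1-t)q_0+tq_1)$ works. Yet no action has loss at most $\rho/2$ for all $\rho$.

\subsection{Minimax Interpretation without Compactness}
An \emph{operator game} is a game with $\cS=\cD$ and $L(\rho,q)=\Tr(\rho A_q)$, where $(A_q)_{q\in\cQ}$ is an arbitrary family of loss operators. We extend a function $H:\cD\to[0,\infty]$ to $\cT$ by $H(c\rho):=cH(\rho)$ for $c\ge0$. If $H$ is concave, the extension is superadditive. Being nonnegative, it is then also monotone for the order $\preceq$.

\begin{definition}[Normal Entropy]
A concave function $H:\cD\to[0,\infty]$ is normal if it is continuous along countable mixtures, that is,
\begin{equation}
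H\Bigl(\sum_{i=1}^\infty\tau_i\Bigr)=\sup_N H\Bigl(\sum_{i=1}^N\tau_i\Bigr)\qquad\text{whenever }\tau_i\in\cT\text{ and }\sum_i\Tr\tau_i<\infty .
\end{equation}
\end{definition}

\begin{theorem}[Entropies with a Minimax Interpretation]
\label{thm:normal}
For any function $H:\cD\to[0,\infty]$, the following are equivalent:
\begin{enumerate}[leftmargin=*]
\item $H$ is concave and normal.
\item For every ambiguity set $\Gamma\subseteq\cD$ there is a loss operator $A$ with
\begin{equation}
H(\rho)\le\Tr(\rho A)\ \ \text{for all }\rho\in\cD,\qquad \Tr(\rho A)\le\sup_\Gamma H\ \ \text{for all }\rho\in\Gamma .
\label{eq:sandwich}
\end{equation}
\item $H$ is the generalized entropy of an operator game in which $V_\Gamma=M_\Gamma$ for every ambiguity set $\Gamma$.
\end{enumerate}
In item~3, the game can be chosen so that every ambiguity set has a robust action.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:normal}.
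\end{proof}

By monotonicity, every lower semicontinuous concave $H\ge0$ is normal. This includes the nonsmooth function $1-\|\rho\|_{\mathrm{op}}$, which corresponds to the R\'enyi entropy of order infinity. It also includes the conditional entropy $\sum_xp(x)S(\rho_x)$, where $p(x)\rho_x$ are the diagonal blocks of $\rho$. Here $x$ may range over a countable set and Nature may choose $p$, whereas in \cite{WF} the alphabet is finite and $p$ is fixed.

Normality is strictly weaker than lower semicontinuity. If $\dim\cH\ge2$, the function that vanishes at all rank-one states but one, and equals $1$ elsewhere, is concave and normal but not lower semicontinuous.

\begin{remark}
Convexity in the action does not imply normality. Let $P_n$ project onto the first $n$ vectors of an infinite orthonormal basis $(e_i)_{i\ge1}$. Let the actions be the finite convex combinations of $I$ and the bounded operators $2^n(I-P_n)$, and let $\Gamma$ consist of the states supported in the range of some $P_n$. Then $M_\Gamma=0$. Every action has loss $1$ at $\sum_i2^{-i}e_i\otimes e_i$, which lies in the closure of $\Gamma$. Hence $V_\Gamma\ge1$, in this game and in every operator game with the same entropy.
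\end{remark}

\subsection{Specialization to von Neumann and Trace Entropies}
We now fix a generator $g$ and consider the game $L_g$ with $\cS=\cQ=\cD$. Lemma~\ref{lem:klein} in the Appendix gives the decomposition $L_g(\rho,\sigma)=H_g(\rho)+D_g(\rho\Vert\sigma)$, where the Bregman divergence $D_g\ge0$ vanishes exactly at $\sigma=\rho$. The generalized entropy is therefore $H_g$.

\begin{theorem}[Minimax Theorem for Trace Entropies]
\label{thm:trace}
For every generator $g$ and every ambiguity set $\Gamma\subseteq\cD$,
\begin{equation}
\inf_{\sigma\in\cD}\ \sup_{\rho\in\Gamma}L_g(\rho,\sigma)=\sup_{\rho\in\Gamma}H_g(\rho).
\label{eq:trace-minimax}
\end{equation}
If this value $M_\Gamma$ is finite, then:
\begin{enumerate}[leftmargin=*]
\item There is a unique $\sigma^\star\in\cD_\le$ such that $H_g(\rho)+D_g(\rho\Vert\sigma^\star)\le M_\Gamma$ for all $\rho\in\Gamma$. Every sequence $\rho_k\in\Gamma$ with $H_g(\rho_k)\to M_\Gamma$ satisfies $\|\rho_k-\sigma^\star\|_2\to0$.
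\item If $g'(0)=\infty$ or $\Gamma$ is relatively compact, then $\sigma^\star\in\cD$ and the convergence holds in trace norm.
\item A saddle point exists if and only if $H_g$ attains its supremum on $\Gamma$. It is then $(\sigma^\star,\sigma^\star)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

\subsection{Existence of Nature's Equilibrium State}
In finite dimension $H_g$ is continuous, so every closed ambiguity set has a saddle point. In infinite dimension the answer depends on the \emph{elasticity at zero},
\begin{equation}
\cE(g):=\limsup_{t\downarrow0}\frac{t\,g'(t)}{g(t)}\in[0,1].
\end{equation}
Note that $g'(0)<\infty$ forces $\cE(g)=1$.

\begin{theorem}[Exact Criterion for Saddle Points]
\label{thm:saddle}
Let $\dim\cH=\infty$ and let $g$ be a generator. Then:
\begin{enumerate}[leftmargin=*]
\item Every closed ambiguity set with $M_\Gamma<\infty$ has a saddle point if and only if $\cE(g)<1$.
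\item Every compact ambiguity set with $M_\Gamma<\infty$ has a saddle point if and only if $\cE(g)<1$ or $g'(0)<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:saddle}.
\end{proof}

\begin{corollary}[Maximum R\'enyi Entropy as a Minimax Equilibrium]
\label{cor:renyi}
For $g=g_\alpha$ with $\alpha\in(0,\infty)$, the equality \eqref{eq:trace-minimax} holds on every ambiguity set. If $\dim\cH=\infty$, then among ambiguity sets with $M_\Gamma<\infty$:
\begin{enumerate}[leftmargin=*]
\item For $\alpha<1$, every closed set has a saddle point.
\item For $\alpha=1$, some compact set has none.
\item For $\alpha>1$, every compact set has a saddle point, and some closed set has none.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\cE(g_\alpha)=\min(\alpha,1)$, and $g_\alpha'(0)<\infty$ exactly when $\alpha>1$.
\end{proof}

\begin{remark}
For $\alpha\notin[1,2]$ and $\dim\cH\ge3$, the loss $L_{g_\alpha}$ is not convex in $\sigma$. Take diagonal $\rho$ and $\sigma$ whose first two entries are $(r,r)$ and $(s,s)$. The second derivative in the direction $\operatorname{diag}(1,-1,0,\dots)$ is $2\alpha s^{\alpha-3}\bigl[(2-\alpha)r+(\alpha-1)s\bigr]$. This is negative if $\alpha<1$ and $r/s$ is small, or if $\alpha>2$ and $s/r$ is small.
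\end{remark}

\section{Applications to Machine Learning}

\subsection{Kernel Mixture Selection}
Given normalized kernels $k_1,\dots,k_m$, a distribution $P$, and a nonempty closed convex set of weights $\mathcal A\subseteq\Delta_m$, let
\begin{equation}
T(w):=\sum_{i=1}^mw_iT_{k_i},\qquad\Gamma_{\mathrm{mix}}:=\{T(w):w\in\mathcal A\}.
\end{equation}
The problem in \cite{WF} is the case of an empirical $P$. The next statement allows any $P$ and singular operators. It includes VNE, despite item~2 of Corollary~\ref{cor:renyi}.

\begin{corollary}[Equilibrium Kernel Mixture]
\label{cor:mix}
If $H_g$ is bounded on $\Gamma_{\mathrm{mix}}$, then it has a unique maximizer $T^\star$ there, and $(T^\star,T^\star)$ is the unique saddle point.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:applications}.
\end{proof}

\subsection{Kernel Matrix and Covariance Completion}
Let $\Gamma_\Omega$ be the set of $n\times n$ density matrices that agree with $K/n$ on a set $\Omega$ of observed entries. If $\Gamma_\Omega$ has two elements, the line through them leaves $\cD$ at a singular element of $\Gamma_\Omega$. The floor $\rho\succeq\varepsilon I$ of \cite[Corollary~1]{WF} therefore fails whenever the completion is not already determined. The equalizer theorem in the appendix of \cite{WF} covers the log loss when the solution is a full-rank Gibbs state. Theorem~\ref{thm:trace} shows that, for every generator and every $\Omega$, the maximum entropy completion is the unique robust action, whatever its rank.

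The population version replaces observed entries by constraints on the data distribution.

\begin{corollary}[Equilibrium Covariance Operator]
\label{cor:cov}
Let $\mathcal P$ be a nonempty, convex, weakly closed set of distributions on $\mathcal X$. Let $\Gamma=\{C_P:P\in\mathcal P\}$ and $g=g_\alpha$, and assume $M_\Gamma<\infty$. Then $\Gamma$ has a unique robust action $\sigma^\star\in\cD$. If $\alpha\ne1$, then $\sigma^\star=C_{P^\star}$ for some $P^\star$ that maximizes $S_\alpha(C_P)$ over $\mathcal P$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:applications}.
\end{proof}

\clearpage
\begin{appendices}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:ties}}
\label{app:ties}
A lower semicontinuous function on $\cQ$ attains its minimum. Hence Bayes actions exist and the infimum defining $V_\Gamma$ is attained. Also, every sequence $(q_k)$ has a cluster point $q$, and $L(\rho,q)\le\limsup_kL(\rho,q_k)$ for all $\rho$.

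\paragraph{Item 2 implies item 3.} The sets $\{q:L(\rho,q)\le M_\Gamma\}$, $\rho\in\Gamma$, are closed. By item~2, any finitely many of them intersect. By compactness they have a common point.

\paragraph{Item 3 implies item 1.} Let $\Gamma$ be the set of states satisfying the left side of \eqref{eq:tie}. It is convex and contains $\rho_0$, and $H\le H(\rho_0)$ on it. Thus $M_\Gamma=H(\rho_0)$, and a robust action for $\Gamma$ satisfies \eqref{eq:tie}.

\paragraph{Item 1 implies item 2.} Let $\Gamma=\conv\{\rho_1,\dots,\rho_m\}$, and assume $M:=M_\Gamma<\infty$, as otherwise there is nothing to prove. Put $x(q):=(L(\rho_i,q))_{i\le m}$. After adding a constant to $L$, we may assume $x(q)\in[0,\infty]^m$ for all $q$. For $p\in\Delta_m$ let $\rho(p):=\sum_ip_i\rho_i$ and
\[
h(p):=H(\rho(p))=\min_q\ p\cdot x(q)\le M .
\]
Fix $\delta\in(0,1/m)$ and let $\Delta^\delta:=\{p\in\Delta_m:\min_ip_i\ge\delta\}$. On $\Delta^\delta$ only actions with finite $x(q)$ matter, so $h$ is upper semicontinuous there. Let it attain its maximum $h^*$ over $\Delta^\delta$ at $p^*$. We will find an action $q$ with
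\begin{equation}
p\cdot x(q)\le h^*\qquad\text{for all }p\in\Delta^\delta .
\label{eq:goal}
\end{equation}
Evaluating at the vertices of $\Delta^\delta$ then gives $x_i(q)\le M/(1-(m-1)\delta)$ for all $i$. Letting $\delta\to0$ gives $V_\Gamma\le M$.

Let $X:=\{x(q):q\text{ is Bayes at }\rho(p^*)\}$. It is bounded because $p^*$ has positive entries. It is also closed. Indeed, if $x(q_k)\in X$ converges to $x$, a cluster point $q$ satisfies $x(q)\le x$ and $p^*\cdot x(q)\ge h^*=p^*\cdot x$, so $x(q)=x$.

Given $p\in\Delta^\delta$ and $k\ge2$, let $p_k:=(1-\frac1k)p^*+\frac1kp$ and let $q_k$ be Bayes at $\rho(p_k)$. From $p_k\cdot x(q_k)\le h^*\le p^*\cdot x(q_k)$ and $x(q_k)\ge0$ we get
\[
p\cdot x(q_k)\le h^*,\qquad p^*\cdot x(q_k)\le\tfrac{k}{k-1}\,h^* .
\]
A cluster point of $(q_k)$ thus yields $x\in X$ with $p\cdot x\le h^*$. By von Neumann's minimax theorem for the bilinear form $p\cdot x$ on the compact convex sets $\Delta^\delta$ and $\conv X$, there is $\bar x\in\conv X$ with $p\cdot\bar x\le h^*$ for all $p\in\Delta^\delta$.

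It remains to replace $\bar x$ by a single action. Let $Y:=X-h^*\mathbf 1$, a set orthogonal to $p^*$. If $0\in Y$, then \eqref{eq:goal} holds for the corresponding action. Suppose $0\notin Y$. We claim that the cone $\{\lambda y:\lambda>0,\ y\in Y\}$ is convex.

Let $z=(1-t)y_0+ty_1$ with $y_0,y_1\in Y$ and $t\in(0,1)$. The tie condition gives an action $q$ such that $p\cdot z\le0$ implies $p\cdot x(q)\le h^*$, for $p\in\Delta_m$. Taking $p=p^*$ shows that $q$ is Bayes at $\rho(p^*)$, so $y:=x(q)-h^*\mathbf 1\in Y$. For any $w\in\R^m$ and small $\epsilon>0$, the vector $p^*+\epsilon w$ is a positive multiple of a point of $\Delta_m$. Since $p^*\cdot z=p^*\cdot y=0$, it follows that $w\cdot z\le0$ implies $w\cdot y\le0$. Hence $y=\lambda z$ for some $\lambda\ge0$, and $\lambda>0$ because $y\ne0$. This proves the claim.

Consequently $\bar x-h^*\mathbf 1=\lambda\,(x(q)-h^*\mathbf 1)$ for some action $q$ and some $\lambda>0$. This action satisfies \eqref{eq:goal}. \qed

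\subsection{Proof of Theorem~\ref{thm:normal}}
\label{app:normal}
The Hahn--Banach theorem will give us a quadratic form that need not be closed. The following lemma replaces it by a smaller closed form, its regular part in the sense of \cite{Simon}. The covering property \eqref{eq:cover} ensures that the smaller form still dominates a normal entropy.

\begin{lemma}[Covering by Countable Mixtures]
\label{lem:cover}
Let $b$ be a nonnegative quadratic form on a subspace $W\subseteq\cH$. There is a loss operator whose form $a$ satisfies $a\le b$ on $W$ and has the following property. If $a(v)<\infty$ and $\epsilon>0$, there are $u_0,u_1,\ldots\in W$ with
\begin{equation}
v\otimes v\preceq\sum_ku_k\otimes u_k,\qquad\sum_k\|u_k\|^2\le\|v\|^2+\epsilon,\qquad\sum_kb(u_k)\le a(v)+\epsilon .
\label{eq:cover}
\end{equation}
\end{lemma}
\begin{proof}
Let $G$ be the Hilbert space completion of $W$ for $\|w\|_G^2:=\|w\|^2+b(w)$. The inclusion $W\subseteq\cH$ extends to a contraction $J:G\to\cH$. Let $\Pi$ be the orthogonal projection of $G$ onto $G_0:=(\ker J)^\perp$. Since $J$ is injective on $G_0$, we can define
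\[
a(J\xi):=\|\xi\|_G^2-\|J\xi\|^2\ge0,\qquad\xi\in G_0 .
\]
With its form norm, the domain $JG_0$ is isometric to $G_0$ and hence complete. So $a$ is the form of a loss operator. For $w\in W$ we have $w=J\Pi w$, and thus $a(w)=\|\Pi w\|_G^2-\|w\|^2\le b(w)$.

Now let $v=J\xi$ with $\xi\in G_0$, and let $\eta\in(0,1)$. Choose $\xi_k\in W$ with $\|\xi_k-\xi\|_G\le\eta4^{-k}$ for $k\ge0$. Put
\[
\lambda_0:=1-\eta,\quad u_0:=\frac{\xi_0}{\sqrt{\lambda_0}},\qquad\lambda_k:=\eta2^{-k},\quad u_k:=\frac{\xi_k-\xi_{k-1}}{\sqrt{\lambda_k}}\quad(k\ge1).
\]
Then $\sum_k\lambda_k=1$ and $v=\sum_k\sqrt{\lambda_k}\,u_k$ in $\cH$. By Cauchy--Schwarz, $|\langle z,v\rangle|^2\le\sum_k|\langle z,u_k\rangle|^2$ for all $z\in\cH$, which is the first inequality in \eqref{eq:cover}. Moreover,
\[
\sum_{k\ge1}\|u_k\|_G^2\le\sum_{k\ge1}\frac{(5\eta4^{-k})^2}{\eta2^{-k}}\le4\eta .
\]
As $\eta\to0$ we have $u_0\to\xi$ in $G$, so $\|u_0\|^2\to\|v\|^2$ and $b(u_0)\to a(v)$. The other two inequalities therefore hold for small $\eta$.
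\end{proof}

\paragraph{Item 1 implies item 2.} Let $M:=\sup_\Gamma H$. If $M=\infty$, take $\cH_A=\{0\}$. Otherwise define
\[
C:=\{c\rho:c\ge0,\ \rho\in\Gamma\},\qquad F:=\{\tau\in\cT:\tau\preceq\gamma\text{ for some }\gamma\in C\}.
\]
Both are convex cones, and monotonicity gives
\begin{equation}
H(\tau)\le M\Tr\gamma\qquad\text{whenever }0\preceq\tau\preceq\gamma\in C .
\label{eq:mono}
\end{equation}
On the real vector space $E:=F-F$, set
\[
\pi(x):=\inf\bigl\{M\Tr\gamma-H(\tau):\ \gamma\in C,\ \tau\in F,\ x+\tau\preceq\gamma\bigr\}.
\]
Every $x\in E$ has an admissible pair with $\tau=0$, so $\pi(x)<\infty$. The sum of admissible pairs for $x$ and $x'$ is admissible for $x+x'$. By superadditivity of $H$, its value is at most the sum of their values. Taking $x'=-x$ and using \eqref{eq:mono} shows that $\pi(x)>-\infty$. Thus $\pi$ is a finite sublinear functional, and the Hahn--Banach theorem gives a linear $\varphi\le\pi$ on $E$. Since $\pi(-\tau)\le-H(\tau)$ for $\tau\in F$ and $\pi(\rho)\le M$ for $\rho\in\Gamma$,
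\begin{equation}
\varphi\ge H\ge0\ \text{ on }F,\qquad\varphi\le M\ \text{ on }\Gamma .
\label{eq:phi}
\end{equation}

The set $W:=\{w:w\otimes w\in F\}$ is a subspace, because $(u+w)\otimes(u+w)\preceq2u\otimes u+2w\otimes w$. By polarization and linearity of $\varphi$, the function $b(w):=\varphi(w\otimes w)$ is a nonnegative quadratic form on $W$. Let $A$ and $a$ be given by Lemma~\ref{lem:cover}.

Let $\rho=\sum_iv_i\otimes v_i\in\Gamma$. Each $v_i$ lies in $W$, and each tail of the series lies in $F$. By \eqref{eq:phi},
\[
\sum_{i\le N}a(v_i)\le\varphi\Bigl(\sum_{i\le N}v_i\otimes v_i\Bigr)\le\varphi(\rho)\le M
\]
for all $N$, so $\Tr(\rho A)\le M$.

Now let $\rho=\sum_{i\ge1}v_i\otimes v_i$ be any state with $\Tr(\rho A)<\infty$. Apply \eqref{eq:cover} to $v_i$ with tolerance $\epsilon2^{-i}$, obtaining vectors $u_{ik}\in W$. The operator $\tau:=\sum_{i,k}u_{ik}\otimes u_{ik}$ has trace at most $1+\epsilon$ and dominates $\rho$. Its finite partial sums $\tau'$ lie in $F$. By monotonicity, normality and \eqref{eq:phi},
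\[
H(\rho)\le H(\tau)=\sup_{\tau'}H(\tau')\le\sup_{\tau'}\varphi(\tau')=\sum_{i,k}b(u_{ik})\le\Tr(\rho A)+\epsilon .
\]
Letting $\epsilon\to0$ completes the proof of \eqref{eq:sandwich}.

\paragraph{Item 2 implies item 3.} Take as actions all loss operators $A$ with $\Tr(\rho A)\ge H(\rho)$ on $\cD$. Item~2 for singletons shows that the generalized entropy is $H$. For general $\Gamma$ it provides a robust action.

\paragraph{Item 3 implies item 1.} As an infimum of affine functions, $H$ is concave. Let $\rho=\sum_i\tau_i$, where by homogeneity we may assume $\Tr\rho=1$. Write $\omega_n:=\sum_{i\le n}\tau_i$, $t_n:=\Tr\omega_n$ and $\ell:=\sup_nH(\omega_n)\le H(\rho)$. For $N$ with $t_N>0$, let $\Gamma_N:=\conv\{\omega_n/t_n:n\ge N\}$. Each element of $\Gamma_N$ is dominated by $\omega_n/t_N$ for some $n$, so $M_{\Gamma_N}\le\ell/t_N$. The state $\rho$ lies in the closure of $\Gamma_N$. By lower semicontinuity, $L(\rho,q)\le\sup_{\Gamma_N}L(\cdot,q)$ for every $q$. Therefore
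\[
H(\rho)\le V_{\Gamma_N}=M_{\Gamma_N}\le\ell/t_N ,
\]
and $N\to\infty$ gives $H(\rho)=\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:trace}}
\label{app:trace}
For $r,s\in[0,1]$ let $d(r,s):=rg'(s)+\psi(s)-g(r)\in[0,\infty]$. This function is lower semicontinuous, and by strict concavity it vanishes exactly when $r=s$. Let $\rho\in\cD$ and $\sigma\in\cD_\le$ have orthonormal eigenbases $(e_i)$ and $(u_j)$, with eigenvalues $(r_i)$ and $(s_j)$. The array $c_{ij}:=|\langle e_i,u_j\rangle|^2$ has all row and column sums equal to $1$. As in the usual proof of Klein's inequality, set
\[
D_g(\rho\Vert\sigma):=\sum_{i,j}c_{ij}\,d(r_i,s_j).
\]

\begin{lemma}[Entropy--Divergence Decomposition]
\label{lem:klein}
Let $\sigma\in\cD_\le$.
\begin{enumerate}[leftmargin=*]
\item $L_g(\rho,\sigma)=H_g(\rho)+D_g(\rho\Vert\sigma)$ and $D_g(\rho\Vert\rho)=0$ for all $\rho\in\cD$.
\item If $\rho_k\in\cD$ and $D_g(\rho_k\Vert\sigma)\to0$, then $\|\rho_k-\sigma\|_2\to0$.
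\item If $g'(0)=\infty$, then $\{\rho\in\cD:L_g(\rho,\sigma)\le c\}$ is compact for every $c<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $L_g(\rho,\sigma)=\sum_{i,j}c_{ij}(r_ig'(s_j)+\psi(s_j))$ and $H_g(\rho)=\sum_{i,j}c_{ij}g(r_i)$. All terms are nonnegative, so item~1 follows.

For $\eta\in(0,1)$, let $m_\eta>0$ be the minimum of $d$ on the compact set $\{|r-s|\ge\eta\}$. Off this set, $(r-s)^2\le\eta(r+s)$. Hence
\[
\|\rho-\sigma\|_2^2=\sum_{i,j}c_{ij}(r_i-s_j)^2\le2\eta+D_g(\rho\Vert\sigma)/m_\eta ,
\]
which gives item~2.

The set in item~3 is closed by lower semicontinuity. Let $P$ be the spectral projection of $\sigma$ for $(\eta,1]$, which has finite rank. Each $\rho$ in the set satisfies $\Tr(\rho(I-P))\le c/g'(\eta)$. By Cauchy--Schwarz, $\|\rho-P\rho P\|_1\le2\sqrt{c/g'(\eta)}$. This tends to $0$ with $\eta$, so the set is totally bounded.
\end{proof}

The next lemma turns the loss operator of Theorem~\ref{thm:normal} into a Bregman loss.

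\begin{lemma}[Domination by a Bregman Loss]
\label{lem:dom}
Let $A$ be a loss operator with $H_g(\rho)\le\Tr(\rho A)$ on $\cD$. Then there is $\sigma\in\cD_\le$ with $L_g(\rho,\sigma)\le\Tr(\rho A)$ on $\cD$.
\end{lemma}
\begin{proof}
We may assume $\cH_A\ne\{0\}$. Let $\theta\in[0,\infty]$ be the infimum of the essential spectrum of $A$ on $\cH_A$, with $\theta=\infty$ if it is empty. The spectrum below $\theta$ consists of a finite (possibly empty) or infinite list of eigenvalues $a_1,a_2,\dots$, with orthonormal eigenvectors $u_1,u_2,\dots$. Let $R$ project onto the orthogonal complement of these vectors in $\cH$. Then
\begin{equation}
\Tr(\rho A)\ge\sum_ja_j\langle u_j,\rho u_j\rangle+\theta\Tr(\rho R).
\label{eq:lowerA}
\end{equation}
If the list is finite, let $N$ be its length. Otherwise fix any $N\ge1$. For probability vectors $s=(s_0,\dots,s_N)$ put
\[
\Phi(s):=\sum_{j=1}^N\bigl(g(s_j)-a_js_j\bigr)+\bigl(g'(0)-\theta\bigr)s_0 .
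\]
When $\theta=\infty$ we omit the coordinate $s_0$; in that case $N\ge1$.

We claim that $\Phi\le0$. If $\theta=\infty$, this is the hypothesis at $\rho=\sum_js_ju_j\otimes u_j$. If $\theta<\infty$, the spectral subspace of $A$ for $[0,\theta+\epsilon]$ is infinite-dimensional. We can therefore spread the mass $s_0$ evenly over $n$ orthonormal vectors of this subspace that are orthogonal to $u_1,\dots,u_N$. The hypothesis gives
\[
\sum_{j=1}^Ng(s_j)+n\,g(s_0/n)\le\sum_{j=1}^Na_js_j+(\theta+\epsilon)s_0 .
\]
Letting $n\to\infty$ and $\epsilon\to0$ proves the claim, and also shows $g'(0)\le\theta<\infty$.

Let $s$ maximize $\Phi$. Moving mass between two coordinates shows that the partial derivatives of $\Phi$ have a common finite value $\mu$ on the support of $s$ and are at most $\mu$ elsewhere. With $\Psi:=\sum_{j\ge1}\psi(s_j)$, we obtain $\Psi+\mu=\Phi(s)\le0$. Therefore
\begin{equation}
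g'(s_j)+\Psi\le a_j\quad(1\le j\le N),\qquad g'(0)+\Psi\le\theta ,
\label{eq:kkt}
\end{equation}
where the last inequality is trivial if $\theta=\infty$.

If the list is infinite, let $N\to\infty$ along a subsequence on which every $s_j$ converges. The functions $g':[0,1]\to[0,\infty]$ and $\psi$ are continuous. By Fatou's lemma, the limit satisfies $\sum_{j\ge1}s_j\le1$ and \eqref{eq:kkt} for all $j$.

In either case set $\sigma:=\sum_{j\ge1}s_ju_j\otimes u_j$. By \eqref{eq:kkt} and \eqref{eq:lowerA},
\[
L_g(\rho,\sigma)=\sum_{j\ge1}\bigl(g'(s_j)+\Psi\bigr)\langle u_j,\rho u_j\rangle+\bigl(g'(0)+\Psi\bigr)\Tr(\rho R)\le\Tr(\rho A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
If $M_\Gamma=\infty$, then \eqref{eq:trace-minimax} follows from $V_\Gamma\ge M_\Gamma$. Assume $M_\Gamma<\infty$. By Lemma~\ref{lem:klein}, $H_g=\inf_\sigma L_g(\cdot,\sigma)$ is concave. It is lower semicontinuous, being a sum of nonnegative continuous functions of the decreasingly ordered eigenvalues. Hence it is normal. Theorem~\ref{thm:normal} and Lemma~\ref{lem:dom} give $\sigma^\star\in\cD_\le$ with $L_g(\cdot,\sigma^\star)\le M_\Gamma$ on $\Gamma$. Along any maximizing sequence,
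\[
D_g(\rho_k\Vert\sigma^\star)\le M_\Gamma-H_g(\rho_k)\to0 .
\]
Thus $\|\rho_k-\sigma^\star\|_2\to0$, which also proves uniqueness. This is item~1.

If $g'(0)=\infty$, then $\Gamma$ is relatively compact by Lemma~\ref{lem:klein}. If $\Gamma$ is relatively compact, every subsequence of $(\rho_k)$ has a trace-norm cluster point in $\cD$, which must be $\sigma^\star$. This is item~2. A maximizer forms a constant maximizing sequence and so equals $\sigma^\star$. Together with \eqref{eq:saddle} and item~1, this gives item~3.

It remains to prove \eqref{eq:trace-minimax} when $m:=1-\Tr\sigma^\star>0$. By item~2, we then have $\dim\cH=\infty$ and $g'(0)<\infty$. In particular $\psi(t)/t\to0$ as $t\downarrow0$. Let $(u_j)_{j\ge1}$ be an eigenbasis of $\sigma^\star$ with eigenvalues $s_j$, and put
\[
\sigma_n:=\sigma^\star+\frac mn\sum_{j=n+1}^{2n}u_j\otimes u_j\in\cD,\qquad t_n:=\frac mn+\sup_{j>n}s_j\to0 .
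\]
Since $g'$ is decreasing, for all $\rho\in\Gamma$ we have
\[
L_g(\rho,\sigma_n)\le L_g(\rho,\sigma^\star)+\sum_{j=n+1}^{2n}\psi\Bigl(s_j+\frac mn\Bigr)\le M_\Gamma+\sup_{0<t\le t_n}\frac{\psi(t)}t .
\]
The right side tends to $M_\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:saddle}}
\label{app:saddle}
By Theorem~\ref{thm:trace}, we need only decide whether $M_\Gamma$ is attained. We first record a sufficient condition.

\begin{lemma}[Attainment]
\label{lem:attain}
If $\Gamma$ is compact, $M_\Gamma<\infty$, and $L_g(\cdot,\sigma^\star)$ is continuous on $\Gamma$, then $\sigma^\star\in\Gamma$ and $H_g(\sigma^\star)=M_\Gamma$.
\end{lemma}
\begin{proof}
A maximizing sequence $(\rho_k)$ converges to $\sigma^\star$ in trace norm. So $\sigma^\star\in\Gamma$, and $M_\Gamma\le\lim_kL_g(\rho_k,\sigma^\star)=H_g(\sigma^\star)$.
\end{proof}

The following three cases are disjoint and cover all generators.

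\paragraph{Case 1: $g'(0)<\infty$.} The operator $g'(\sigma^\star)$ is bounded, so Lemma~\ref{lem:attain} applies to every compact $\Gamma$. On the closed set $\Gamma=\cD$, strict concavity gives $H_g<g'(0)$. The uniform states of rank $n$ have entropy $ng(1/n)\to g'(0)$. So the supremum is finite and not attained.

\paragraph{Case 2: $\cE(g)<1$.} We show that every closed $\Gamma$ with $M_\Gamma<\infty$ has a maximizer. The ratio $tg'(t)/g(t)$ is continuous and less than $1$ on $(0,1]$, so its supremum $\kappa$ is less than $1$. The function $g(t)t^{-\kappa}$ is then nonincreasing. Choose $B>1$ with $B^{1-\kappa}=2$. For $r,s\in[0,1]$, using $d(r/B,s)\ge0$,
\[
2g(r)\le B\,g(r/B)\le rg'(s)+B\psi(s),
\]
and therefore
\begin{equation}
g(r)\le d(r,s)+B\psi(s).
\label{eq:tail}
\end{equation}
Since $g'(0)=\infty$, a maximizing sequence $(\rho_k)$ converges to $\sigma^\star$ in trace norm, so $\sigma^\star\in\Gamma$. Let $(u_j)$ be an eigenbasis of $\sigma^\star$ with eigenvalues $s_j$. Apply \eqref{eq:tail} to the terms with $j>N$ in $H_g(\rho_k)=\sum_{i,j}c_{ij}g(r_i)$. This gives
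\[
H_g(\rho_k)\le\sum_{j\le N}\langle u_j,g(\rho_k)u_j\rangle+D_g(\rho_k\Vert\sigma^\star)+B\sum_{j>N}\psi(s_j).
\]
As $k\to\infty$, the divergence tends to $0$, and $g(\rho_k)\to g(\sigma^\star)$ in operator norm because $g$ is continuous. Hence $M_\Gamma\le H_g(\sigma^\star)+B\sum_{j>N}\psi(s_j)$. Since $\Tr\psi(\sigma^\star)\le M_\Gamma<\infty$, letting $N\to\infty$ gives $H_g(\sigma^\star)=M_\Gamma$.

\paragraph{Case 3: $g'(0)=\infty$ and $\cE(g)=1$.} We construct a compact ambiguity set of bounded entropy with no maximizer. Here $\liminf_{t\downarrow0}\psi(t)/g(t)=0$ and $t/g(t)\to0$. So we can choose $r_k\downarrow0$, $k\ge1$, with
\[
\psi(r_k)\le4^{-k}g(r_k),\qquad g(r_k)\le1,\qquad r_k\le2^{-k-3}g(r_k).
\]
Put $s_k:=2^{-k}r_k$ and $n_k:=\lceil1/g(r_k)\rceil$. Then $1\le n_kg(r_k)\le2$, $n_kg(r_k)\to1$, and $n_kr_k\le2^{-k-2}$. The tangent to $g$ at $r_k$ gives
\[
s_kg'(s_k)\le g(s_k)\le\psi(r_k)+s_kg'(r_k)\le(4^{-k}+2^{-k})\,g(r_k).
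\]
It follows that
\begin{equation}
n_kg(s_k)\le2^{2-k},\qquad n_kr_kg'(s_k)\le\beta_k:=(1+2^{-k})\,n_kg(r_k),
\label{eq:blocks}
\end{equation}
where $\beta_k\ge1$ and $\beta_k\to1$.

Take mutually orthogonal projections $P_0,P_1,P_2,\dots$ of ranks $1,n_1,n_2,\dots$. Let $s_0:=1-\sum_{k\ge1}n_ks_k\ge3/4$ and $\sigma:=\sum_{k\ge0}s_kP_k\in\cD$. By \eqref{eq:blocks}, $H_g(\sigma)<\infty$. The set
\[
\Gamma:=\{\rho\in\cD:L_g(\rho,\sigma)\le H_g(\sigma)+1\}
\]
is convex, and it is compact by Lemma~\ref{lem:klein}. Since $H_g\le L_g(\cdot,\sigma)$, we have $M_\Gamma\le H_g(\sigma)+1$. Consider the states
\[
\rho_k:=\sigma+(r_k-s_k)P_k-n_k(r_k-s_k)P_0 .
\]
By \eqref{eq:blocks}, $H_g(\rho_k)\to H_g(\sigma)+1$ and $L_g(\rho_k,\sigma)\le H_g(\sigma)+\beta_k$. Thus $\beta_k^{-1}\rho_k+(1-\beta_k^{-1})\sigma$ lies in $\Gamma$, and by concavity its entropy is at least $H_g(\rho_k)/\beta_k$. So $M_\Gamma=H_g(\sigma)+1$. A maximizer $\rho$ would satisfy $D_g(\rho\Vert\sigma)=0$, hence $\rho=\sigma$. But $H_g(\sigma)=M_\Gamma-1$, so there is none. \qed

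\subsection{Details for the Applications}
\label{app:applications}
\begin{proof}[Proof of Corollary~\ref{cor:mix}]
The set $\Gamma_{\mathrm{mix}}$ is compact and convex, and its affine hull is finite-dimensional. The function $L_g(\cdot,\sigma^\star)$ is affine and finite on it. It therefore extends to an affine function on the affine hull and is continuous. Lemma~\ref{lem:attain} and item~3 of Theorem~\ref{thm:trace} give the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
The map $x\mapsto\phi(x)\otimes\phi(x)$ is continuous in trace norm. By a partition of unity, it is a uniform limit of finite sums $\sum_lh_l(x)\tau_l$ with continuous scalar functions $h_l$ and $\tau_l\in\cT$. Hence $P\mapsto C_P$ is continuous from the weak topology to the trace norm. As $\mathcal P$ is weakly compact, $\Gamma$ is compact. Items~1 and~2 of Theorem~\ref{thm:trace} give the unique robust action in $\cD$. For $\alpha\ne1$ the supremum is attained, by Corollary~\ref{cor:renyi} in infinite dimension and by continuity in finite dimension. The maximizer equals $\sigma^\star$ by item~3 of Theorem~\ref{thm:trace}.
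\end{proof}

\end{appendices}
\end{document}
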